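# Semi-global Convergence of Model Predictive Path Integral Control from One Exponential Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semi-global convergence theorems of Fiedler and Borghi for Model Predictive Path Integral Control (MPPI), in mean-field and with finitely many samples, under unchanged assumptions. Everything follows from one bound on an exponential moment of the Gibbs tilt. Exchanging two independent variables turns this bound into the contraction property, and Markov's inequality for one scalar sum turns it into the finite-sample guarantee. The finite-sample conclusion also becomes stronger: the target accuracy holds from the first step on, and for $K$ steps and failure probability $\delta$ the factor $K/\delta$ in the sample size improves to $\log(K/\delta)$. The LQR problem serves as an example with explicit constants.

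**Keywords:** MPPI, Consensus Hopping, Laplace principle, Chernoff bound

## 1. Introduction

Model Predictive Path Integral Control (MPPI) improves a candidate solution by drawing Gaussian samples around it and averaging them with Gibbs weights (Williams et al., 2018). Fiedler and Borghi (2026) recently showed that at low temperature this is a semi-global optimisation method for every measurable objective that has a well-separated global minimiser and is upper semicontinuous there. Their Theorems 1 and 2 treat the mean-field iteration, and their Theorem 6 treats the sampled iteration.

Their proof has several stages. A Laplace principle and a formula for the Jacobian of the mean-field map give a contraction, and a bias estimate locates its fixed point. The sampled map is then compared with the mean-field map by controlling a numerator and a denominator separately. Finally, the variance is bounded in two regimes and the errors are propagated through a perturbed recursion.

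We show that three short estimates suffice. In particular, the finite-sample theorem needs neither the contraction nor a comparison with the mean-field map, because the sampled step can be compared directly with the minimiser.

**Related Work.** The three theorems reproved here are due to Fiedler and Borghi (2026). Their mean-field part generalises Fornasier et al. (2026), who study the same iteration as Consensus Hopping. We keep two ideas from this line of work. The first is the near/far splitting behind quantitative Laplace principles, cf. Fornasier et al. (2024, Proposition 4.5). The second is that a concentrated Gibbs tilt makes the mean-field map a contraction, cf. Fornasier et al. (2026, Theorem 3.5). Both of the 2026 papers also observe that one mean-field step can already be accurate.

On the finite-sample side, Lei et al. (2026) treat non-convex costs with bounded inputs. They also pass through the mean-field update, and their sample size is linear in $1/\delta$. A logarithmic dependence on $1/\delta$ appears for quadratic costs in Fu and Ning (2026, Proposition D.5).

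Our remaining tools are classical. Clearing the denominator of a ratio is the device of Fieller (1954), and the exponential Markov inequality is the method of Chernoff (1952). Symmetrisation with a hyperbolic tangent is familiar from fluctuation theorems, cf. Timpanaro et al. (2019).

**Contributions.** *First*, we derive all temperature thresholds from a single function of one variable, so that the separation of radius and accuracy is automatic. *Second*, we prove the contraction without differentiating. *Third*, we replace the importance-sampling analysis and the error recursion by one scalar Chernoff bound, which also strengthens the result.

**Outline.** Section 2 fixes the setting. Sections 3 and 4 state the mean-field and finite-sample results, Section 5 treats the LQR problem, and Section 6 concludes. Complete proofs are in the supplementary material. They use no result from the papers above.

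## 2. MPPI and the Gibbs Tilt

Let $\Sigma\in\mathbb R^{d\times d}$ be symmetric positive definite, with extreme eigenvalues $\sigma_{\min}^2$ and $\sigma_{\max}^2$. We write $|\cdot|$ for the Euclidean norm. Throughout, $f:\mathbb R^d\to\mathbb R$ satisfies the following hypothesis, which is Assumption 1 of Fiedler and Borghi (2026).

**Assumption 1 (Objective function).**

- **(F1)** $f$ is Borel measurable and has a global minimiser $x_*$, with value $f_*=f(x_*)$.
- **(F2)** $\limsup_{y\to x_*}f(y)\le f_*$.
- **(F3)** Each $\epsilon>0$ admits $S_\epsilon>0$ such that $f(y)\ge f_*+S_\epsilon$ whenever $|y-x_*|\ge\epsilon$.

Let $B_r$ be the closed ball of radius $r$ around $x_*$. For an inverse temperature $\alpha>0$ and $X\sim\mathcal N(x,\Sigma)$, put
$$
w(y):=e^{-\alpha(f(y)-f_*)}\in(0,1],\qquad \zeta_\alpha(x):=\mathbb E[w(X)]\in(0,1].
$$
The *Gibbs tilt* at $x$ is the law of a random vector $Y$ with
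$$
\mathbb E_x[h(Y)]:=\frac{\mathbb E[w(X)h(X)]}{\zeta_\alpha(x)}. \tag{1}
$$
It has a bounded density with respect to a Gaussian, so all its moments are finite. The *mean-field* and *empirical transition maps* are
$$
\mathcal T_\alpha(x):=\mathbb E_x[Y],\qquad
\widehat{\mathcal T}_{\alpha,N}(x):=\frac{\sum_{i=1}^N w(X_i)X_i}{\sum_{i=1}^N w(X_i)},
$$
where $X_1,\dots,X_N$ are independent with law $\mathcal N(x,\Sigma)$. The constant $f_*$ cancels in both maps. The mean-field iteration is $x_{k+1}=\mathcal T_\alpha(x_k)$. The MPPI iteration is $\hat x_{k+1}=\widehat{\mathcal T}_{\alpha,N}(\hat x_k)$, with fresh samples in each step.

## 3. Semi-Global Convergence in Mean-Field

Our starting point is a Laplace principle in which one parameter $\ell>0$ acts both as the radius and as the inverse accuracy. Lemma 6 in the supplementary material provides a threshold $A(\ell)$ such that
$$
\mathbb E_x\big[e^{\ell|Y-x_*|}\big]\le2\qquad\text{for all }x\in B_\ell\text{ and }\alpha\ge A(\ell). \tag{2}
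$$
All three theorems use the same two values of this function:
$$
\begin{gathered}
\alpha_0(f,\Sigma,r,\rho):=A(\ell_0),\qquad \ell_0:=\max\Big\{r,\ \frac1r,\ \frac{\sqrt{2/\rho}}{\sigma_{\min}}\Big\},\\
\alpha_{\mathrm b}(f,\Sigma,\beta):=A(1/\beta).
\end{gathered} \tag{3}
$$
Thus $\alpha_0$ does not involve the accuracy $\beta$, and $\alpha_{\mathrm b}$ involves neither the radius $r$ nor the rate $\rho$. The first result is Theorem 1 of Fiedler and Borghi (2026).

**Theorem 1.** *Let Assumption 1 hold, and let $r>0$, $\rho\in(0,1)$ and $\alpha\ge\alpha_0(f,\Sigma,r,\rho)$.*

*(i) $\mathcal T_\alpha$ maps $B_r$ into itself, and $|\mathcal T_\alpha(x)-\mathcal T_\alpha(x')|\le\rho|x-x'|$ for all $x,x'\in B_r$.*

*(ii) The ball $B_r$ contains a unique fixed point $m_\alpha$ of $\mathcal T_\alpha$. Mean-field iterates started in $B_r$ remain there and obey $|x_k-m_\alpha|\le\rho^k|x_0-m_\alpha|$ for all $k\ge0$. Furthermore, $m_\alpha\to x_*$ as $\alpha\to\infty$.*

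The second result controls the distance to the minimiser.

**Theorem 2.** *Let Assumption 1 hold, and let $r,\beta>0$, $\rho\in(0,1)$ and $\alpha\ge\max\{\alpha_0(f,\Sigma,r,\rho),\alpha_{\mathrm b}(f,\Sigma,\beta)\}$.*

*(i) $|\mathcal T_\alpha(x)-x_*|\le\beta$ for all $x\in B_r$.*

*(ii) If $x_0\in B_r$, then $|x_k-x_*|\le\beta$ for all $k\ge1$.*

This contains Theorem 2 of Fiedler and Borghi (2026), which has the larger right-hand sides $\beta+\rho|x-x_*|$ in (i) and $\rho^k|x_0-x_*|+\beta/(1-\rho)$ in (ii). The latter bound is trivial for $k=0$.

## 4. Finite-Sample Results

The exponential moment in (2) also controls the sampled step.

**Proposition 3.** *Let $x\in\mathbb R^d$ and $\alpha,t>0$ satisfy $\mathbb E_x[e^{|Y-x_*|/t}]\le2$. Then, for every $N\ge1$,*
$$
\mathbb P\big(|\widehat{\mathcal T}_{\alpha,N}(x)-x_*|>t\big)\le e^{-N\zeta_\alpha(x)/4}.
$$

A union bound over the steps gives the finite-sample theorem.

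**Theorem 4.** *Let Assumption 1 hold, and let $r,\gamma>0$. There is $C=C(f,\Sigma,r,\gamma)$ with the following property. Let $\rho,\delta\in(0,1)$, $\beta\in(0,r]$ and $\alpha\ge\max\{\alpha_0(f,\Sigma,r,\rho),\alpha_{\mathrm b}(f,\Sigma,\beta)\}$. If the positive integers $K$ and $N$ satisfy*
$$
N\ge C e^{\gamma\alpha}\log(K/\delta), \tag{4}
$$
*then for every $\hat x_0\in B_r$,*
$$
\mathbb P\big(|\hat x_k-x_*|\le\beta\ \text{ for }k=1,\dots,K\big)\ge1-\delta. \tag{5}
$$

Let us check that this contains Theorem 6 of Fiedler and Borghi (2026), with the same parameter dependence of both thresholds and of $C$. That theorem assumes $4\beta\le(1-\rho)r$ and $N\ge Ce^{\gamma\alpha}K/\delta$, which imply $\beta\le r$ and (4). It concludes that, with probability at least $1-\delta$,
$$
\hat x_k\in B_r\quad\text{and}\quad|\hat x_k-x_*|\le\Big(\frac{1+\rho}2\Big)^k|\hat x_0-x_*|+\frac{4\beta}{1-\rho}\qquad(0\le k\le K).
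$$
This is trivial for $k=0$, and it holds for $k\ge1$ on the event in (5).

The last assertion of that theorem takes $\epsilon\in(0,2r]$, $\rho=\frac12$ and $\beta=\epsilon/16$. It claims accuracy $\epsilon$ for $\lceil\log(2r/\epsilon)/\log(4/3)\rceil\le k\le K$. This follows because the bound just displayed is then at most $(3/4)^kr+\epsilon/2\le\epsilon$.

## 5. An Application to Optimal Control

Proposition 3 gives explicit constants whenever the exponential moment can be estimated by hand. Consider a finite-horizon LQR problem with $p$ inputs, horizon $T$ and a positive definite stage cost. As a function of the stacked controls $x\in\mathbb R^d$, $d=pT$, its cost is
$$
f(x)=f_*+(x-x_*)^\top H(x-x_*) \tag{6}
$$
with $H$ symmetric positive definite. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $H$.

**Corollary 5 (LQR problem).** *Let $f$ be given by (6), let $0<\epsilon\le r$, and let*
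$$
\alpha\ge\max\Big\{\frac{8d}{\lambda_-\epsilon^2},\ \frac4{\lambda_-\sigma_{\min}^2}\Big\}.
$$

*(i) If $x_0\in B_r$, then $|x_k-x_*|\le\max\{\epsilon,2^{-k}r\}$ for all $k\ge0$.*

*(ii) If $\hat x_0\in B_r$, $K\ge1$, $\delta\in(0,1)$ and*
$$
N\ge4\log(K/\delta)\,\big(1+2\alpha\lambda_+\sigma_{\max}^2\big)^{d/2}e^{r^2/(2\sigma_{\min}^2)},
$$
*then with probability at least $1-\delta$ the same bound holds for $\hat x_0,\dots,\hat x_K$.*

For comparison, Corollary 8(ii) of Fiedler and Borghi (2026) has $192d$ in place of $8d$, and $12K/\delta$ in place of $4\log(K/\delta)$.

## 6. Conclusion

One exponential moment of the Gibbs tilt accounts for invariance, contraction, bias and sampling error in low-temperature MPPI. This yields the three theorems of Fiedler and Borghi (2026) in full, with a logarithmic dependence on $K/\delta$.

Those theorems assert the existence of thresholds, and we chose ours for brevity. They can be larger than the ones constructed in the original proofs. Remark 8 shows how to obtain thresholds of the original form if the factor $K/\delta$ is acceptable. We have not revisited the separate explicit bounds under local strong convexity (Corollaries 4 and 7 of that paper), apart from the quadratic case above.

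## Appendix A. Supplementary Material

**Notation.** Both iterations commute with translations, so we take $x_*=0$ and $f_*=0$. The letter $G$ denotes a random vector with law $\mathcal N(0,\Sigma)$.

### A.1. Mean-Field Analysis

#### A.1.1. Laplace Principle

**Lemma 6 (Exponential moment of the Gibbs tilt).**

*(i) For all $r,\gamma>0$ there is $c(r,\gamma)>0$ such that $\zeta_\alpha(x)\ge c(r,\gamma)e^{-\gamma\alpha}$ for all $x\in B_r$ and $\alpha>0$.*

*(ii) For every $\ell>0$ there is $A(\ell)>0$ such that (2) holds.*

*Apart from their arguments, $c$ and $A$ depend only on $f$ and $\Sigma$.*

**Proof.** *Ad (i).* By (F2), $f\le\gamma$ on some ball $B_s$ with $s>0$. Hence $\zeta_\alpha(x)\ge e^{-\gamma\alpha}\,\mathbb P(x+G\in B_s)$. Let $c(r,\gamma)$ be the infimum of this probability over $x\in B_r$. It is positive, because the density of $G$ is bounded below by a positive constant on $B_{r+s}$.

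*Ad (ii).* Let $S:=S_{1/(2\ell)}$. If $|y|<1/(2\ell)$, then $e^{\ell|y|}\le\sqrt e$. Otherwise $w(y)\le e^{-\alpha S}$ by (F3). For $x\in B_\ell$, (1) and part (i) therefore give
$$
\mathbb E_x\big[e^{\ell|Y|}\big]
\le\sqrt e+\frac{e^{-\alpha S}\,\mathbb E[e^{\ell|x+G|}]}{\zeta_\alpha(x)}
\le\sqrt e+\frac{e^{\ell^2}\,\mathbb E[e^{\ell|G|}]}{c(\ell,S/2)}\,e^{-\alpha S/2}.
$$
The right-hand side is finite, does not depend on $x$, and tends to $\sqrt e<2$ as $\alpha\to\infty$. ∎

For $u\ge0$ we have $1+u^2\le1+u+\frac{u^2}2+\frac{u^3}6\le e^u$. Together with Jensen's inequality, this shows for every $t>0$ that
$$
\mathbb E_x\big[e^{|Y|/t}\big]\le2\quad\Longrightarrow\quad|\mathcal T_\alpha(x)|^2\le\mathbb E_x|Y|^2\le t^2. \tag{7}
$$

#### A.1.2. Lipschitz Bound for the Transition Map

**Lemma 7 (Exchange inequality).** *For all $\alpha>0$ and $x,x'\in\mathbb R^d$,*
$$
|\mathcal T_\alpha(x)-\mathcal T_\alpha(x')|\le\frac{\mathbb E_x|Y|^2+\mathbb E_{x'}|Y|^2}{\sigma_{\min}^2}\,|x-x'|.
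$$

**Proof.** The tilt at $x$ has Lebesgue density $p_x(y)\propto w(y)\exp(-\frac12y^\top\Sigma^{-1}y+y^\top\Sigma^{-1}x)$. Put $a:=p_x(y)p_{x'}(z)$ and $b:=p_x(z)p_{x'}(y)$. The weights and normalising constants cancel in their ratio, so $a/b=e^u$ with $u=(y-z)^\top\Sigma^{-1}(x-x')$. Using $|\tanh v|\le|v|$, we get
$$
|a-b|=(a+b)\,\big|\tanh\tfrac u2\big|\le(a+b)\,\frac{|y-z|\,|x-x'|}{2\sigma_{\min}^2}.
$$
Exchanging $y$ and $z$ exchanges $a$ and $b$. Hence
$$
\mathcal T_\alpha(x)-\mathcal T_\alpha(x')=\iint(y-z)\,a\,dy\,dz=\frac12\iint(y-z)(a-b)\,dy\,dz.
$$
Combining the two displays and using the same symmetry again,
$$
|\mathcal T_\alpha(x)-\mathcal T_\alpha(x')|\le\frac{|x-x'|}{2\sigma_{\min}^2}\iint|y-z|^2\,a\,dy\,dz.
$$
The claim follows from $|y-z|^2\le2|y|^2+2|z|^2$. ∎

#### A.1.3. Main Results: Proofs

We first record how the thresholds (3) combine. Let $\ell:=\max\{\ell_0,1/\beta\}$. Then $A(\ell)$ equals either $\alpha_0$ or $\alpha_{\mathrm b}$. Since $\ell\ge r$ and $\ell\ge1/\beta$, (2) gives
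$$
\mathbb E_x\big[e^{|Y|/\beta}\big]\le2\qquad\text{for all }x\in B_r\text{ and }\alpha\ge\max\{\alpha_0,\alpha_{\mathrm b}\}. \tag{8}
$$

**Proof of Theorems 1 and 2.** Let $\alpha\ge\alpha_0$. For $x\in B_r\subseteq B_{\ell_0}$, (2) and (7) give $|\mathcal T_\alpha(x)|^2\le\mathbb E_x|Y|^2\le\ell_0^{-2}$. As $1/\ell_0\le r$, the ball $B_r$ is invariant. By Lemma 7, $\mathcal T_\alpha$ is Lipschitz on $B_r$ with constant $2/(\sigma_{\min}\ell_0)^2\le\rho$. Banach's fixed-point theorem now yields the unique fixed point $m_\alpha$ and the geometric rate.

If also $\alpha\ge\alpha_{\mathrm b}(f,\Sigma,\beta)$, then (8) and (7) give $|\mathcal T_\alpha(x)|\le\beta$ on $B_r$. The iterates stay in $B_r$, so this proves Theorem 2. It also gives $|m_\alpha|=|\mathcal T_\alpha(m_\alpha)|\le\beta$. Since $\beta>0$ is arbitrary, $m_\alpha\to0$ as $\alpha\to\infty$, which completes Theorem 1. ∎

### A.2. Finite-Sample Analysis

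**Proof of Proposition 3.** Put $W_i:=w(X_i)\in(0,1]$ and $U_i:=|X_i|/t-1$. If $|\widehat{\mathcal T}_{\alpha,N}(x)|>t$, the triangle inequality gives $\sum_iW_i|X_i|>t\sum_iW_i$, that is, $\sum_iW_iU_i>0$.

Convexity of the exponential gives $e^{W_iU_i}\le1+W_i(e^{U_i}-1)$. By (1), the hypothesis and $2/e<3/4$,
$$
\mathbb E\big[e^{W_iU_i}\big]\le1+\zeta_\alpha(x)\Big(e^{-1}\,\mathbb E_x\big[e^{|Y|/t}\big]-1\Big)\le1-\frac{\zeta_\alpha(x)}4.
$$
Markov's inequality and independence now yield
$$
\mathbb P\Big(\sum_iW_iU_i>0\Big)\le\mathbb E\big[e^{\sum_iW_iU_i}\big]\le\Big(1-\frac{\zeta_\alpha(x)}4\Big)^N\le e^{-N\zeta_\alpha(x)/4}.\qquad∎
$$

**Proof of Theorem 4.** Take $C:=4/c(r,\gamma)$. For $x\in B_r$, Lemma 6(i) and (4) give $N\zeta_\alpha(x)/4\ge\log(K/\delta)$. By (8) and Proposition 3, a step from any point of $B_r$ therefore misses $B_\beta$ with probability at most $\delta/K$.

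If $k\ge1$ is the first index with $\hat x_k\notin B_\beta$, then $\hat x_{k-1}\in B_r$, because $\hat x_0\in B_r$ and $\beta\le r$. Each step uses fresh samples, so conditioning on $\hat x_{k-1}$ gives
$$
\mathbb P\big(\hat x_k\notin B_\beta\text{ for some }1\le k\le K\big)\le\sum_{k=1}^K\mathbb P\big(\hat x_{k-1}\in B_r,\ \hat x_k\notin B_\beta\big)\le\delta.\qquad∎
$$

This completes the proofs of the three theorems. The following remark is not needed for them.

**Remark 8 (Smaller thresholds).** The argument can also be run with second moments. Splitting at radius $t/2$ as in Lemma 6 shows that $\mathbb E_x|Y|^2\le t^2/4+t^2/4=t^2/2$ on $B_r$ as soon as
$$
\alpha\ge\tilde A(r,t):=\frac2{S_{t/2}}\max\Big\{0,\ \log\frac{4(r^2+\operatorname{tr}\Sigma)}{t^2\,c(r,S_{t/2}/2)}\Big\}.
$$
This is the form of the thresholds in the proofs of Fiedler and Borghi (2026). If $\mathbb E_x|Y|^2\le t^2/2$, then $\mathbb E[W_iU_i]\le-\frac14\zeta_\alpha(x)$ and $\mathbb E[W_i^2U_i^2]\le\frac32\zeta_\alpha(x)$. Chebyshev's inequality then bounds the probability in Proposition 3 by $24/(N\zeta_\alpha(x))$.

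Now replace (3) by $\alpha_0:=\tilde A(r,\min\{r,\rho\sigma_{\min}\})$ and $\alpha_{\mathrm b}:=\tilde A(\sigma_{\min},\beta)$. Invariance and contraction follow as before for $\alpha\ge\alpha_0$. Above both thresholds, we distinguish $|x|\le\sigma_{\min}$ from $|x|>\sigma_{\min}$, as Fiedler and Borghi do, and obtain $\mathbb E_x|Y|^2\le\frac12\max\{\beta,\rho|x|\}^2$ on $B_r$. Hence $|x_k|\le\max\{\beta,\rho^k|x_0|\}$. For $\beta\le r$ and $N\ge24Ke^{\gamma\alpha}/(\delta\,c(r,\gamma))$, the union bound gives the corresponding estimate for $\hat x_0,\dots,\hat x_K$ with probability at least $1-\delta$.

### A.3. Details for Section 5

**Proof of Corollary 5.** Fix $x\in B_r$ and let $t:=\max\{\epsilon,|x|/2\}\le r$. Completing the square shows that the tilt at $x$ is the law of
$$
Y=V\Sigma^{-1}x+V^{1/2}\xi,\qquad V:=(\Sigma^{-1}+2\alpha H)^{-1},\qquad\xi\sim\mathcal N(0,I).
$$
The spectral norm of $V$ is at most $1/(2\alpha\lambda_-)\le\min\{\sigma_{\min}^2/8,\ \epsilon^2/(16d)\}$. Thus
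$$
\frac{|Y|}t\le\frac14+\frac{|\xi|}{4\sqrt d}\le\frac38+\frac{|\xi|^2}{8d}.
$$
The chi-squared moment generating function and Bernoulli's inequality give
$$
\mathbb E_x\big[e^{|Y|/t}\big]\le e^{3/8}\Big(1-\frac1{4d}\Big)^{-d/2}\le e^{3/8}\sqrt{4/3}<2.
$$

*Ad (i).* By (7), $|\mathcal T_\alpha(x)|\le\max\{\epsilon,|x|/2\}$ on $B_r$. The claim follows by induction.

*Ad (ii).* With $q:=2\alpha\lambda_+$, a Gaussian integral gives
$$
\begin{aligned}
\zeta_\alpha(x)\ge\mathbb E\big[e^{-q|x+G|^2/2}\big]
&=\det(I+q\Sigma)^{-1/2}\,e^{-\frac12x^\top(\Sigma+q^{-1}I)^{-1}x}\\
&\ge(1+q\sigma_{\max}^2)^{-d/2}\,e^{-r^2/(2\sigma_{\min}^2)}.
\end{aligned}
$$
By Proposition 3, a step from $\hat x_k\in B_r$ violates $|\hat x_{k+1}|\le\max\{\epsilon,|\hat x_k|/2\}$ with conditional probability at most $\delta/K$. Before the first violation, the iterates stay in $B_r$ and satisfy the claimed bound. A union bound over the $K$ steps finishes the proof. ∎
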